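# A direct proof that connected matroids give facets for Bayesian network structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený (2015) proved that every connected matroid on a set of at least two Bayesian network variables yields a facet of the family-variable polytope. This paper gives a short proof of his theorem from the definitions. It rests on two operations on a full acyclic graph: deleting arrows into one node, and changing which element of a circuit comes last. No result on extreme supermodular or submodular functions is needed.

## 1 INTRODUCTION

The subject of this paper is a class of inequalities for learning *Bayesian network* (BN) structure by *integer linear programming* (ILP). This section reviews the known proof that they define facets and explains which parts of it can be dispensed with.

### 1.1 MATROID INEQUALITIES IN THE ILP APPROACH

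In the ILP approach a linear score is maximized over the *family-variable polytope*, whose vertices encode acyclic directed graphs. Jaakkola, Sontag, Globerson and Meila (2010) approximated this polytope by cluster inequalities, which Cussens (2011) generalized to $k$-cluster inequalities. The latter correspond to uniform matroids. Studený (2015, Theorem 3) showed that every connected matroid on a cluster gives a facet-defining inequality.

His proof combines three results.

1. Facets with score equivalent objectives correspond to extreme rays of the cone of standardized supermodular functions (Cussens, Haws, Studený, 2015).
2. The rank function of a connected matroid generates an extreme ray of the polymatroid cone (Nguyen, 1978).
3. Extremality can be carried from the second cone to the first, by means of matroid duality, an extension of the ground set and a reflection (Studený, 2015, Lemma 1).

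Nguyen's theorem has since been revisited by Studený and Kroupa (2014, § 7.2), reproved by Padrol and Poullot (2025, § 3.1), and extended to a theorem on indecomposable 0/1-polytopes by Higashitani, Padrol and Sanyal (2026). These works concern the extremality part of the argument. The passage from extreme rays to facets is still needed after them.

### 1.2 THE DIRECT APPROACH

The proof below neither uses nor reproves any of the three results. Its starting point is that the coefficients of the inequality at a fixed node form a *monotone zero-one* function of the parent set. Hence every parent set can be either shrunk to the empty set or enlarged to the set of all other nodes without changing its coefficient. This reduces the facet question to one unknown per node, and each circuit then forces its own unknowns to be equal.

The closest earlier argument is by Cussens, Järvisalo, Korhonen and Bartlett (2017). They treat the $k$-cluster inequalities by the same general method, comparing pairs of graphs at which the inequality is tight. Pairs of the two kinds used here also occur in (Cussens *et al.*, 2015, Lemmas 6 and 7), where they serve to set up the correspondence with supermodular functions. The telescoping sum in § 3 is the one behind the greedy algorithm (Edmonds, 1970). Equating weights along circuits is familiar from the computation of the dimension of a matroid polytope; see (Feichtner, Sturmfels, 2005). The contribution of this paper is to show that these elementary means settle the case of an arbitrary connected matroid. I know of no earlier direct proof of that case.

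### 1.3 PAPER STRUCTURE

Notation is fixed in § 2. The inequality is introduced and shown to be valid in § 3. In § 4 the theorem is proved and then transferred to the characteristic-imset polytope. An example follows in § 5, and § 6 concludes.

## 2 BASIC CONCEPTS

Throughout, $N$ is a finite set of *BN variables* with $n:=|N|\ge 2$. A *cluster* is a set $C\subseteq N$ with $|C|\ge 2$.

### 2.1 GRAPHICAL CONCEPTS

We write $\mathsf{DAGs}(N)$ for the set of acyclic directed graphs with node set $N$, and $\mathrm{pa}_G(a)$ for the set of parents of $a$ in $G$. Each total order of $N$ determines a *full graph*, in which the parents of a node are all of its predecessors. A directed graph over $N$ is acyclic iff it is a subgraph of a full graph.

### 2.2 POLYTOPES FOR LEARNING

Let $\mathsf P$ be a full-dimensional polytope and let $\langle o,v\rangle\le u$ be *valid*, that is, true for all $v\in\mathsf P$. The points of $\mathsf P$ at which it is *tight*, that is, holds with equality, form a *face*. A face of codimension one is a *facet*.

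For a non-empty face, the vectors $w$ such that $\langle w,\cdot\rangle$ is constant on it form a linear space whose dimension is the codimension of the face. This gives the usual test, see (Wolsey, 1998, § 9.2): *if $o\neq 0$ and every such $w$ is a multiple of $o$, then the face is a facet.*

#### 2.2.1 Family-Variable Polytope

Put $\Upsilon:=\{(a\,|\,B): a\in N,\ \emptyset\ne B\subseteq N\setminus\{a\}\}$. A graph $G\in\mathsf{DAGs}(N)$ is encoded by $\eta_G\in\mathbb R^\Upsilon$, where $\eta_G(a\,|\,B)$ is $1$ if $B=\mathrm{pa}_G(a)$ and $0$ otherwise. The *family-variable polytope* is

$$\mathsf F:=\mathrm{conv}\,\{\eta_G: G\in\mathsf{DAGs}(N)\}.$$

It contains the origin and all unit vectors, so it is full-dimensional. For every $w\in\mathbb R^\Upsilon$ we use the convention $w(a\,|\,\emptyset):=0$, so that

$$\langle w,\eta_G\rangle=\sum_{a\in N}w(a\,|\,\mathrm{pa}_G(a)).\tag{1}$$

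#### 2.2.2 Characteristic-Imset Polytope

This polytope appears only in Corollary 1. Put $\Lambda:=\{T\subseteq N:|T|\ge2\}$ and define a linear map $\eta\mapsto\mathsf c_\eta$ from $\mathbb R^\Upsilon$ to $\mathbb R^\Lambda$ by

$$\mathsf c_\eta(T):=\sum_{(a|B)\in\Upsilon:\ a\in T\subseteq B\cup\{a\}}\eta(a\,|\,B).\tag{2}$$

The *characteristic-imset polytope* $\mathsf C$ is the image of $\mathsf F$ under this map; see (Studený, 2015, § 2.2.2).

### 2.3 CONCEPTS FROM MATROID THEORY

The terminology follows (Oxley, 1992). A *matroid* $(C,\mathcal I)$ is given by a non-empty class $\mathcal I$ of *independent* subsets of $C$, closed under taking subsets, such that for each $S\subseteq C$ all maximal independent subsets of $S$ have the same size $r(S)$. Its *rank* is $r(C)$. The minimal sets that are not independent are its *circuits*, and $\mathcal C$ denotes the class of them. Thus a set is independent iff it contains no circuit.

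A set $S\subseteq C$ with $r(S)+r(C\setminus S)=r(C)$ is a *separator*. The matroid is *connected* if $\emptyset$ and $C$ are its only separators. Connectedness will be used in the following form:

$$\text{if every circuit lies in } S \text{ or in } C\setminus S,\ \text{ then } S=\emptyset \text{ or } S=C.\tag{3}$$

To see this, take maximal independent subsets of $S$ and of $C\setminus S$. Their union contains no circuit, so it is a maximal independent subset of $C$. Hence $S$ is a separator.

In particular, a connected matroid on a cluster has at least one circuit and has no *loop*, that is, no one-element circuit. Otherwise a singleton $S$ would violate (3).

## 3 THE MATROID INEQUALITY

Let $(C,\mathcal I)$ be a matroid of rank $k$ without loops on a cluster $C$. For $a\in N$ and $B\subseteq N\setminus\{a\}$ put

$$o(a\,|\,B):=\begin{cases}1&\text{if } a\in D\subseteq B\cup\{a\}\text{ for some } D\in\mathcal C,\\ 0&\text{otherwise.}\end{cases}$$

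This coefficient is non-decreasing in $B$ and vanishes for $a\notin C$. As there are no loops, $o(a\,|\,\emptyset)=0$, in agreement with our convention.

**LEMMA 1** *The inequality $\langle o,\eta\rangle\le|C|-k$ is valid for $\mathsf F$ and is tight at $\eta_H$ for every full graph $H$.*

**Proof:** Put $m(S):=|C\cap S|-r(C\cap S)$ for $S\subseteq N$. We first check the standard identity

$$o(a\,|\,B)=m(B\cup\{a\})-m(B).\tag{4}$$

Both sides vanish if $a\notin C$, and both depend on $B$ only through $B\cap C$. So let $a\in C$ and $B\subseteq C\setminus\{a\}$. The right-hand side is then $1-r(B\cup\{a\})+r(B)$.

- Suppose $a\in D\subseteq B\cup\{a\}$ for a circuit $D$. Extend $D\setminus\{a\}$ to a maximal independent subset $J$ of $B$. Since $D\subseteq J\cup\{a\}$, the set $J$ is also maximal independent in $B\cup\{a\}$. The right-hand side is $1$.
- Suppose there is no such circuit. For a maximal independent subset $J$ of $B$, the set $J\cup\{a\}$ contains no circuit. Hence adding $a$ to $B$ raises the rank by one, and the right-hand side is $0$.

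For a full graph $H$, (1) and (4) express $\langle o,\eta_H\rangle$ as a telescoping sum with value $m(N)-m(\emptyset)=|C|-k$. Any $G\in\mathsf{DAGs}(N)$ is a subgraph of some full graph $H$, and monotonicity of $o$ gives $\langle o,\eta_G\rangle\le\langle o,\eta_H\rangle$. □

## 4 MAIN RESULT

**THEOREM 1** (Studený, 2015) *Let $(C,\mathcal I)$ be a connected matroid of rank $k$, where $C\subseteq N$ and $|C|\ge2$, and let $\mathcal C$ be its class of circuits. Then*

$$\sum_{a\in C}\ \ \sum_{B\subseteq N\setminus\{a\}:\ \exists D\in\mathcal C\ \ a\in D\subseteq B\cup\{a\}}\eta(a\,|\,B)\ \le\ |C|-k\tag{5}$$

*defines a facet of $\mathsf F$.*

**Proof:** The left-hand side of (5) is $\langle o,\eta\rangle$, and $o\ne0$ because a circuit exists. Call $G\in\mathsf{DAGs}(N)$ *tight* if (5) is tight at $\eta_G$. By Lemma 1, (5) is valid and all full graphs are tight. Let $w\in\mathbb R^\Upsilon$ be such that $\langle w,\eta_G\rangle$ has the same value for all tight $G$. By § 2.2 it suffices to show that $w$ is a multiple of $o$. Put $\lambda_a:=w(a\,|\,N\setminus\{a\})$ for $a\in N$.

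*Step 1: deleting arrows.* For $a\in N$ and $A\subseteq B\subseteq N\setminus\{a\}$,

$$o(a\,|\,A)=o(a\,|\,B)\quad\Longrightarrow\quad w(a\,|\,A)=w(a\,|\,B).\tag{6}$$

Indeed, take the full graph of an order that lists $B$, then $a$, then the remaining nodes. Delete the arrows from $B\setminus A$ to $a$. Only the parent set of $a$ changes, so by (1) and the premise the new graph is also tight. Comparing the values of $w$ at the two graphs gives the conclusion.

If $o(a\,|\,B)=0$, apply (6) to the pair $\emptyset\subseteq B$. If $o(a\,|\,B)=1$, apply it to the pair $B\subseteq N\setminus\{a\}$. In both cases we obtain

$$w(a\,|\,B)=\lambda_a\cdot o(a\,|\,B).\tag{7}$$

*Step 2: reordering a circuit.* Fix a circuit $D$ and an order of $N\setminus D$. For $a\in D$, let $H_a$ be the full graph of an order that lists $D\setminus\{a\}$, then $a$, then $N\setminus D$ in the fixed order. In $H_a$ the nodes of $D\setminus\{a\}$ have $o$-coefficient $0$, because $D\setminus\{a\}$ contains no circuit. The node $a$ has $o$-coefficient $1$. Thus (1) and (7) give

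$$\langle w,\eta_{H_a}\rangle=\lambda_a+t,$$

where $t$ is the contribution of the nodes outside $D$. Their parent sets do not depend on $a$, so neither does $t$. All the graphs $H_a$ are tight, and therefore $a\mapsto\lambda_a$ is constant on $D$.

Now fix $a\in C$ and put $S:=\{b\in C:\lambda_b=\lambda_a\}$. By Step 2 every circuit lies in $S$ or in $C\setminus S$, so $S=C$ by (3). Since $o$ vanishes at the nodes outside $C$, (7) says that $w=\lambda_a\cdot o$. □

The companion statement for characteristic imsets (Studený, 2015, Corollary 2) follows by linear algebra. The change of coordinates by the Möbius transform is that of (Cussens *et al.*, 2015).

**COROLLARY 1** *Under the assumptions of Theorem 1, the inequality*

$$\sum_{T\in\Lambda,\ T\subseteq C}\mathsf z(T)\cdot\mathsf c(T)\le|C|-k,\qquad\text{where }\ \mathsf z(T):=-\sum_{L\subseteq T}(-1)^{|T\setminus L|}\,r(L),\tag{8}$$

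*defines a facet of $\mathsf C$ containing the all-ones vector.*

**Proof:** Put $\mathsf z(T):=0$ for all other $T\subseteq N$. Then $\mathsf z(T)=\sum_{L\subseteq T}(-1)^{|T\setminus L|}m(L)$ for every $T\subseteq N$. Indeed, $m$ vanishes on sets of size at most one, $m(L)$ depends only on $L\cap C$, and the alternating sum of $|L|$ is zero when $|T|\ge2$. Möbius inversion gives $m(S)=\sum_{T\subseteq S}\mathsf z(T)$. By (2) and (4), the coefficient of $\eta(a\,|\,B)$ in $\langle\mathsf z,\mathsf c_\eta\rangle$ is

$$\sum_{T:\ a\in T\subseteq B\cup\{a\}}\mathsf z(T)=m(B\cup\{a\})-m(B)=o(a\,|\,B).$$

Hence $\langle\mathsf z,\mathsf c_\eta\rangle=\langle o,\eta\rangle$ for all $\eta$. It follows that $\mathsf z\neq0$, that (8) is valid for $\mathsf C$, and that its face is the image of the facet defined by (5).

The map (2) is onto $\mathbb R^\Lambda$. To see this, choose $a\in T$ for each $T\in\Lambda$. The unit vector of $(a\,|\,T\setminus\{a\})$ is sent to a vector that equals $1$ at $T$ and is supported on subsets of $T$, and these vectors form a triangular basis. Consequently $\mathsf C$ is full-dimensional, and the hyperplane $\langle o,\eta\rangle=|C|-k$ is mapped onto the hyperplane $\langle\mathsf z,\mathsf c\rangle=|C|-k$. By Theorem 1 the former is the affine hull of the face of (5), so the latter is the affine hull of the face of (8).

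Finally, a full graph is tight and is mapped to the all-ones vector, because exactly one node of $T$, the last one, contributes to (2). □

## 5 FIVE VARIABLES EXAMPLE

The two steps can be followed on the graphic matroid from (Studený, 2015, Example 9).

**Example 1** Let $N=C=\{a,b,c,d,e\}$, with circuits $\{a,c,e\}$, $\{b,d,e\}$ and $\{a,b,c,d\}$. The rank is $3$, so the bound in (5) is $2$. The vector $w$ has $75$ components, and Step 1 expresses them through five numbers. For instance,

$$w(a\,|\,bc)=w(a\,|\,\emptyset)=0,\qquad w(a\,|\,ce)=w(a\,|\,bcde)=\lambda_a.$$

Step 2, applied to the first two circuits, evaluates $w$ at six full graphs.

| order | value of $w$ | order | value of $w$ |
|---|---|---|---|
| $c,e,a,b,d$ | $\lambda_a+\lambda_d$ | $d,e,b,a,c$ | $\lambda_b+\lambda_c$ |
| $a,e,c,b,d$ | $\lambda_c+\lambda_d$ | $b,e,d,a,c$ | $\lambda_d+\lambda_c$ |
| $a,c,e,b,d$ | $\lambda_e+\lambda_d$ | $b,d,e,a,c$ | $\lambda_e+\lambda_c$ |

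The left half gives $\lambda_a=\lambda_c=\lambda_e$ and the right half gives $\lambda_b=\lambda_d=\lambda_e$. Thus $w$ is a multiple of $o$, and the face has dimension $74$.

## 6 CONCLUSIONS

Studený's theorem has been proved for every connected matroid on every cluster, using only the matroid axioms and linear algebra. The argument needs no cone of set functions, no characterization of score equivalence and no matroid duality. It also needs no separate lifting from $C$ to $N$, since Step 1 treats all nodes alike.

The proof shows why matroids are an easy case among the inequalities that come from supermodular functions. Their coefficients take only the values $0$ and $1$, so deleting arrows leaves a single unknown at each node of the cluster. Connectedness then makes these unknowns coincide.

## References

J. Cussens (2011). Bayesian network learning with cutting planes. In Uncertainty in Artificial Intelligence 27, 153-160.

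J. Cussens, D. Haws, M. Studený (2015). Polyhedral aspects of score equivalence in Bayesian network structure learning. arXiv:1503.00829.

J. Cussens, M. Järvisalo, J.H. Korhonen, M. Bartlett (2017). Bayesian network structure learning with integer programming: polytopes, facets and complexity. *Journal of Artificial Intelligence Research* **58**:185-229.

J. Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and Their Applications, Gordon and Breach, 69-87.

E.M. Feichtner, B. Sturmfels (2005). Matroid polytopes, nested sets and Bergman fans. *Portugaliae Mathematica* **62**:437-468.

A. Higashitani, A. Padrol, R. Sanyal (2026). Indecomposability of 0/1-polytopes. arXiv:2605.22594.

T. Jaakkola, D. Sontag, A. Globerson, M. Meila (2010). Learning Bayesian network structure using LP relaxations. In JMLR Workshop and Conference Proceedings 9: AISTATS 2010, 358-365.

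H.Q. Nguyen (1978). Semimodular functions and combinatorial geometries. *Transactions of the American Mathematical Society* **238**:355-383.

J.G. Oxley (1992). *Matroid Theory.* Oxford: Oxford University Press.

A. Padrol, G. Poullot (2025). The graph of implicit edge dependencies for indecomposability and beyond. arXiv:2512.05307.

M. Studený (2015). How matroids occur in the context of learning Bayesian network structure. In Uncertainty in Artificial Intelligence 31, 832-841.

M. Studený, T. Kroupa (2014). Core-based criterion for extreme supermodular functions. arXiv:1410.8395.

L.A. Wolsey (1998). *Integer Programming.* New York: John Wiley.
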